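\documentclass[reqno]{amsart}
\usepackage{amssymb,mathrsfs,enumerate}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\def\eps{\varepsilon}
\def\e{\mathrm{e}}
\def\p{\partial}
\def\dif{\mathrm{d}}
\def\mE{\mathbb E}
\def\mP{\mathbb P}
\def\mR{\mathbb R}
\def\mI{\mathbb I}
\def\cW{\mathcal W}
\def\cE{\mathcal E}
\def\sA{\mathscr A}
\def\sD{\mathscr D}
\def\sL{\mathscr L}
\def\one{\mathbf 1}
\def\<{\langle}
\def\>{\rangle}
\def\leq{\leqslant}
\def\geq{\geqslant}
\allowdisplaybreaks

\begin{document}

\title[Order reduction of EM schemes for invariant measures]
{Order reduction of EM schemes for invariant measures of stable SDEs with smooth non-monotone drifts}
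\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
By constructing solutions of nonlocal Stein/Poisson equations with large gradients, we determine the worst-case order of the Euler--Maruyama scheme for invariant measures of SDEs in $\mR^d$, $d\geq2$, with additive rotationally invariant $\alpha$-stable noise, $\alpha\in(0,2)$, and drifts with bounded first and second derivatives. For drifts with dissipation rate $\kappa>0$ and one-sided Lipschitz constant $\lambda>0$, the order in the Wasserstein metric with cost $|x-y|^p$, where $0<p\leq1$ and $p<\alpha$, is
$$
\min\Big\{1,\ \alpha-\frac{p\lambda}{\kappa+\lambda}\Big\}.
$$
The examples are smooth gradient drifts, and the lower bounds hold for all small step sizes $\eta$. For $d\geq2$, $\alpha\in(1,2)$, Lipschitz coefficients and bounded, uniformly nondegenerate multiplicative noise, we show that the Wasserstein-1 rate $\eta^{1/\alpha}$ of Chen, Xu, Zhang and Zhang extends to all dissipative drifts if and only if $\alpha\geq(1+\sqrt5)/2$. We also show that the logarithmic weight in their gradient estimate is optimal for $d\geq2$.
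\end{abstract}

\maketitle

\section{Introduction}

Langevin algorithms driven by stable noise are used to sample heavy-tailed laws and to explore nonconvex potentials (see \cite{NSR19,S17,ZZ23}). They discretize a stochastic differential equation (SDE)
\begin{align}\label{sde}
\dif X_t=b(X_t)\dif t+\sigma(X_{t-})\dif L_t,\quad X_0=x\in\mR^d,
\end{align}
where $L$ is the rotationally invariant $\alpha$-stable process with L\'evy measure $|z|^{-d-\alpha}\dif z$ and $\alpha\in(0,2)$. We write $\mE\e^{i\xi\cdot L_t}=\e^{-c_*t|\xi|^\alpha}$. The Euler--Maruyama (EM) scheme with step size $\eta$ is
\begin{align}\label{em}
Y_{k+1}=Y_k+\eta b(Y_k)+\sigma(Y_k)\big(L_{(k+1)\eta}-L_{k\eta}\big).
\end{align}
Our standing assumption is the following.
\begin{enumerate}
\item[$(\mathbf H)$] There is $\kappa_0\geq1$ such that $b$ and $\sigma$ are $\kappa_0$-Lipschitz, $|b(0)|\leq\kappa_0$, and $\kappa_0^{-1}|\xi|\leq|\sigma(x)\xi|\leq\kappa_0|\xi|$ for all $x,\xi\in\mR^d$.
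\end{enumerate}
Suppose also that the drift is \emph{dissipative}: for some $\kappa,\kappa_2>0$,
\begin{align}\label{dis}
x\cdot b(x)\leq-\kappa|x|^2+\kappa_2,\quad x\in\mR^d.
\end{align}
Then \eqref{sde} has a unique invariant probability measure $\mu$ (see \cite[Theorem 1.2]{ZZ23}). For small $\eta$ the chain \eqref{em} has a unique invariant probability measure $\mu_\eta$ (see \cite[Lemma A.2]{CXZZ}). Both have finite moments of every order less than $\alpha$.

Chen, Xu, Zhang and Zhang \cite{CXZZ} proved two bounds on the distance between $\mu$ and $\mu_\eta$. Their Theorem 1.1 gives the rate $\eta^{1/\alpha}$ in the Wasserstein-1 metric for $\alpha\in(1,2)$, provided that $b$ is \emph{monotone at infinity}:
\begin{align}\label{mon}
(x-y)\cdot(b(x)-b(y))\leq-\kappa|x-y|^2+\kappa_2,\quad x,y\in\mR^d.
\end{align}
Their Theorem 1.2 covers $\alpha\in(\frac12,2)$ and needs only \eqref{dis}, but it uses the truncated cost $|x-y|^\gamma\wedge1$. The truncation makes the derivatives of the solution to the Stein/Poisson equation grow at most logarithmically. Polynomial growth would be an obstacle, because $\mu_\eta$ has so few moments. Two questions remain:
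\begin{itemize}
\item Can one dispense with monotonicity and truncation at the same time, without losing the rate?
\item If not, what is the true order, and which property of the drift determines it?
\end{itemize}

We show that the obstacle is real. The answer depends on how fast the drift can separate two points. We measure this by a constant $\lambda>0$ such that
\begin{align}\label{osl}
(x-y)\cdot(b(x)-b(y))\leq\lambda|x-y|^2+\kappa_2,\quad x,y\in\mR^d.
\end{align}
Under $(\mathbf H)$ this always holds with $\lambda=\kappa_0$, so it is no additional restriction.

\subsection{Main results}

Throughout the paper we fix
$$
\alpha\in(0,2),\quad p\in(0,1]\cap(0,\alpha),\quad {\bf d}(x,y):=|x-y|^p,\quad \kappa,\lambda>0,\quad\theta:=\frac{\lambda}{\kappa+\lambda}.
$$
Let ${\rm Lip}({\bf d})$ be the set of all $g$ with $|g(x)-g(y)|\leq{\bf d}(x,y)$. In dual form, the Wasserstein metric with cost ${\bf d}$ is
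$$
\cW_{\bf d}(\mu_1,\mu_2)=\sup_{g\in{\rm Lip}({\bf d})}|\mu_1(g)-\mu_2(g)|.
$$
For $p=1$ we write $\cW_1$. Our examples have $\sigma=\mI$ and $b=-\nabla U$, where
\begin{align}\label{pot}
U\in C^\infty(\mR^d),\quad\|\nabla^jU\|_\infty<\infty\ \ (j\geq2),\quad x\cdot\nabla U(x)\geq\kappa|x|^2,\quad\nabla^2U\geq-\lambda\mI.
\end{align}
Such coefficients satisfy $(\mathbf H)$, \eqref{dis} and \eqref{osl}. The main result is a lower bound.

\begin{theorem}\label{lower}
Let $d\geq2$ and $\alpha-p\theta<1$. For every $r>\alpha-p\theta$ there are a potential $U$ satisfying \eqref{pot} and constants $c,\eta_0>0$ such that, for $b=-\nabla U$ and $\sigma=\mI$,
$$
\cW_{\bf d}(\mu,\mu_\eta)\geq c\,\eta^{r},\quad\forall\eta\in(0,\eta_0).
$$
\end{theorem}

The next result shows that the exponent $\alpha-p\theta$ is the right one. Put
$$
\cE(\eta):=
\begin{cases}
\eta^{\alpha-p\theta},&\alpha-p\theta<1,\\
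\eta\log(1/\eta),&\alpha-p\theta=1,\\
\eta,&\alpha-p\theta>1.
\end{cases}
$$

\begin{theorem}\label{upper}
Let $d\geq1$ and assume $(\mathbf H)$, \eqref{dis} and \eqref{osl}. In each of the following cases there are $C,\eta_0>0$ such that the stated bound holds for all $\eta\in(0,\eta_0)$.
\begin{enumerate}[(i)]
\item If $\alpha\in(1,2)$, then $\cW_{\bf d}(\mu,\mu_\eta)\leq C\big(\eta^{1/\alpha}+\cE(\eta)\big)$.
\item If $\alpha\in(0,2)$, $\sigma$ is constant and $b\in C^2$ with $\|\nabla^2b\|_\infty<\infty$, then $\cW_{\bf d}(\mu,\mu_\eta)\leq C\cE(\eta)$.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor}
Let $d\geq2$.
\begin{enumerate}[(i)]
\item The supremum of all $r$ such that $\cW_{\bf d}(\mu,\mu_\eta)=O(\eta^r)$ for every pair $(b,\sigma)$ as in Theorem \ref{upper}(ii) equals $\min\{1,\alpha-p\theta\}$.
\item Let $\alpha\in(1,2)$. The estimate $\cW_1(\mu,\mu_\eta)=O(\eta^{1/\alpha})$ holds for all coefficients satisfying $(\mathbf H)$ and \eqref{dis} if and only if $\alpha\geq(1+\sqrt5)/2$.
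\end{enumerate}
\end{corollary}

For example, let $\alpha>1$ and $p=1$ in part (i). The scheme is of first order when $\lambda/\kappa<(\alpha-1)/(2-\alpha)$, and it can fail to be so when the inequality is reversed. As $\lambda/\kappa\to\infty$, the worst-case order decreases to $\alpha-1$.

The last result concerns the Stein/Poisson equation. Let $(P_t)$ and $\sL$ be the semigroup and the generator of \eqref{sde}, and set $\bar g:=g-\mu(g)$. The solution of $\sL f=-\bar g$ studied in \cite{CXZZ} is $f_g:=\int_0^\infty P_t\bar g\,\dif t$.

\begin{theorem}\label{stein}
Let $d\geq2$ and $r<p\theta$. There are a potential $U$ satisfying \eqref{pot} and $c>0$ such that the following hold for $b=-\nabla U$ and $\sigma=\mI$.
\begin{enumerate}[(i)]
\item There are smooth $g_n$ with $\|g_n\|_\infty+\|\nabla g_n\|_\infty\leq1$, and points $z_n$ with $|z_n|\to\infty$, such that $|\nabla f_{g_n}(z_n)|\geq c\log|z_n|$.
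\item There are smooth $g_n\in{\rm Lip}({\bf d})$, and points $z_n$ with $|z_n|\to\infty$, such that $|\nabla f_{g_n}(z_n)|\geq c|z_n|^r$.
\end{enumerate}
\end{theorem}

By (i), the logarithmic weight in the gradient estimate of \cite[Theorem 2.14]{CXZZ} cannot be replaced by any weight of size $o(\log|x|)$ when $d\geq2$. By (ii), the uniform gradient bound of \cite[Theorem 2.8]{CXZZ} fails without \eqref{mon}.

\begin{remark}
Our examples satisfy the hypotheses of \cite[Theorem 1.2]{CXZZ} for $\alpha\in(\frac12,2)$ and every $\gamma\in((1-\alpha)_+,1]$. Let $\gamma<\alpha$, and take $p=\gamma$ and $\theta$ close to $1$. Theorem \ref{lower} shows that for $d\geq2$ the rate stated there becomes false once the truncation is removed, if $\alpha\leq1$ and $\gamma>\alpha/2$, or if $\alpha>1$ and $\gamma>\alpha^2/(1+\alpha)$.
\end{remark}

\begin{remark}
Theorem \ref{lower} is false for $d=1$; see Remark \ref{dim1}. The potential in that theorem depends on $r$, and $\|\nabla^2U\|_\infty$ grows as $r\downarrow\alpha-p\theta$. We do not claim that the endpoint is attained, nor that the term $\eta^{1/\alpha}$ or the logarithm in Theorem \ref{upper} is necessary.
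\end{remark}

\subsection{Related work and the novelty}

Besides \cite{CXZZ}, the closest work is that of Chen, Deng, Schilling and Xu \cite{CDSX}. For additive noise, $\alpha\in(1,2)$ and drifts with bounded first and second derivatives, they obtained $\cW_1(\mu,\mu_\eta)=O(\eta^{1-\eps})$ under \eqref{mon}. Theorem \ref{lower} shows that for $d\geq2$, whatever $\alpha\in(1,2)$ is, \eqref{mon} cannot be weakened to \eqref{dis} in their result. Decreasing step sizes are treated in \cite{CJXX}. The lower bounds in these three papers come from the Ornstein--Uhlenbeck process, for which \eqref{em} has order one \cite[Theorem B.2]{CXZZ}. Weak rates below one on finite time intervals are proved in \cite{FM24,JM26} for irregular drifts. Upper estimates for Poisson equations with unbounded coefficients appear also in \cite{WZ26,XXZ26}. We know of no earlier example in which \eqref{em} loses order in $\cW_1$ for a smooth, globally Lipschitz, dissipative drift.

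The following heuristic explains the exponent. Large jumps carry a mass of order $R^{-\alpha}$ to distance $R$. A narrow, slightly curved valley of $U$ gathers this mass near a curve. Since an Euler step follows the tangent, the scheme is pushed to the outer side of the curve by about $\eta R$. For $R\approx1/\eta$ this displacement is as large as the noise. The valley then turns into a ridge. Distances from the curve now grow like $\e^{\lambda t}$, while the distance from the origin decays like $R\e^{-\kappa t}$. The two meet at the scale $R^\theta$, and so the transport cost is about $R^{-\alpha}R^{p\theta}=\eta^{\alpha-p\theta}$.

The difficulty is that the displaced mass is much smaller than the mass already present at the scale $R^\theta$, and neither invariant measure is explicit. We therefore use Stein's method in reverse. We write down a function $F$ whose profile across the curve is a rescaled stable distribution function, with a width chosen so that the leading terms of $\sL F$ cancel. Then $\sL F$ has a small H\"older seminorm and $\mu(\sL F)=0$. The main part of $\mu_\eta(\sL F)$ is a curvature term of constant sign.

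Several tools are borrowed. The use of the Poisson equation to study the bias follows \cite{CXZZ,FSX19,MST10}, and the telescoping of the weak error is classical \cite{TT90}. For $\alpha\leq1$ we integrate by parts conditionally on a subordinator, an idea used in \cite{Z13,CDSX}. Amplification of a discretization error by unstable dynamics also underlies the finite-time counterexample of \cite{HHJ15}, which has degenerate Brownian noise and a drift that is not globally Lipschitz.

\subsection{Organization and notations}

Section \ref{sec2} bounds solutions of the Stein/Poisson equation from above, constructs the potential, and exhibits solutions with large gradients. Section \ref{sec3} proves the main results. Appendix \ref{appA} contains tail estimates, and Appendix \ref{appB} contains an estimate for the fractional Laplacian.

We write $A\lesssim B$ if $A\leq CB$, and $A\asymp B$ if $A\lesssim B\lesssim A$. Constants may depend on $d,\alpha,p,\kappa,\lambda$, the coefficients and the order of a derivative. They never depend on $\eta$, the test function or the scale index $n$ introduced below. The step size is always assumed small. We set $\<x\>:=1+|x|$, $\beta:=p\theta$, and
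$$
\delta^{(2)}_zf(x):=f(x+z)+f(x-z)-2f(x),\qquad\sD f(x):=\int_{\mR^d}\frac{|\delta_z^{(2)}f(x)|}{|z|^{d+\alpha}}\dif z.
$$
The flow of $\dot\vartheta=b(\vartheta)$ is denoted by $\vartheta_t(x)$. In every dimension, the density $q_t$ of $L_t$ satisfies the classical bounds
\begin{align}\label{dens}
q_t(z)\asymp t(t^{1/\alpha}+|z|)^{-d-\alpha},\qquad|\nabla^jq_t(z)|\lesssim t(t^{1/\alpha}+|z|)^{-d-\alpha-j}.
\end{align}

\section{Growth of solutions to nonlocal Stein/Poisson equations}\label{sec2}

\subsection{Upper estimate}

In this subsection we assume $(\mathbf H)$, \eqref{dis} and \eqref{osl}. We use two known results. By \cite[Theorem 1.2]{ZZ23}, there is $c>0$ such that
\begin{align}\label{erg}
|P_t\bar g(x)|\lesssim\e^{-ct}\<x\>^p,\quad g\in{\rm Lip}({\bf d}),\ t\geq0.
\end{align}
By \cite[Theorem 1.1]{MZ22}, $X^x_t$ has a density $\varrho_t(x,y)$ which solves $\p_t\varrho_t(x,y)=\sL\varrho_t(\cdot,y)(x)$ and satisfies
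$$
t^{1/\alpha}|\nabla_x\varrho_t(x,y)|+t\,\sD\varrho_t(\cdot,y)(x)\lesssim\varrho_t(x,y),\quad t\in(0,1].
$$
Since $P_t$ preserves constants, every $h$ of growth $O(\<x\>^p)$ satisfies
\begin{align}\label{heat}
t^{1/\alpha}|\nabla P_th(x)|+t\,\sD P_th(x)\lesssim\mE|h(X_t^x)-h(\vartheta_t(x))|,\quad t\in(0,1].
\end{align}

It is convenient to use a discrete-time form of the Poisson equation. Let $T_0:=1/(8\kappa_0)$.

\begin{theorem}\label{osc}
There is $C_1>0$ with the following property. For $T\in[T_0,2T_0]$ and $g\in{\rm Lip}({\bf d})$, the function $f:=\sum_{k\geq0}P_{kT}\bar g$ solves $f-P_Tf=\bar g$, and
\begin{align}\label{fosc}
|f(x)-f(y)|\leq C_1\Big(\<x\>^\beta\big(|x-y|^p\wedge|x-y|^{p-\beta}\big)+|x-y|^p\Big).
\end{align}
\end{theorem}

\begin{proof}
The series converges by \eqref{erg}, and the equation follows. By \eqref{dis}, \eqref{osl} and Gronwall's inequality,
\begin{align}\label{flow}
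|\vartheta_t(x)|\leq\e^{-\kappa t}|x|+C,\qquad|\vartheta_t(x)-\vartheta_t(y)|\lesssim\e^{\lambda t}\<x-y\>.
\end{align}
Put $e_j:=|X^x_{(j+1)T}-\vartheta_T(X^x_{jT})|$. By Lemma \ref{tail}(i) and the Markov property, $\mE e_j^p\lesssim1$. The first inequality in \eqref{flow} gives
$$
|X^x_{(j+1)T}|\leq\e^{-\kappa T}|X^x_{jT}|+C+e_j.
$$
Applying the second one to the increments of $j\mapsto\vartheta_{(k-j)T}(X^x_{jT})$ gives
$$
|X^x_{kT}-\vartheta_{kT}(x)|\lesssim\sum_{j<k}\e^{\lambda(k-j-1)T}(1+e_j).
$$
As $p\leq1$, for $t=kT$ we obtain
$$
\mE|X_t^x|^p\lesssim\e^{-p\kappa t}|x|^p+1,\qquad\mE|X^x_t-\vartheta_t(x)|^p\lesssim\e^{p\lambda t}.
$$
Let $\rho:=\<x-y\>$ and $M:=\<x\>+\<y\>\geq\rho$. Up to constants, $|P_tg(x)-P_tg(y)|$ is then bounded by each of $(\e^{\lambda t}\rho)^p$, $(\e^{-\kappa t}M)^p+1$ and $\e^{-ct}M^p$. Hence
$$
|P_tg(x)-P_tg(y)|\lesssim\big(\e^{\lambda t}\rho\wedge\e^{-\kappa t}M\big)^p+1\wedge(\e^{-ct}M^p).
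$$
The two exponentials in the first term cross at the value $\rho^{1-\theta}M^\theta$. Summing over $k$, we get
$$
|f(x)-f(y)|\lesssim\rho^{p-\beta}M^\beta+\log M\lesssim\<x\>^\beta\rho^{p-\beta}+\rho^p.
$$
This proves \eqref{fosc} for $|x-y|\geq1$. With \eqref{heat} and Lemma \ref{tail}(i), it also gives $|\nabla P_Tf(x)|\lesssim\<x\>^\beta$. The case $|x-y|<1$ now follows from $f=\bar g+P_Tf$.
\end{proof}

\begin{remark}\label{dim1}
Condition \eqref{osl} enters the proof of Theorem \ref{upper} only through \eqref{flow}. Let $d=1$, and choose $r_0\geq1$ with $xb(x)\leq-\kappa x^2/2$ for $|x|\geq r_0$. On the two half-lines where $|\vartheta_t(x)|>r_0$ we have $|x|\geq|\vartheta_t(x)|$, and so
$$
\p_x\vartheta_t(x)=b(\vartheta_t(x))/b(x)\leq4\kappa_0/\kappa.
$$
Since $\vartheta_t$ is increasing, $|\vartheta_t(x)-\vartheta_t(y)|\lesssim\<x-y\>$ uniformly in $t$. Thus for $d=1$, Theorem \ref{upper} holds with every $\theta\in(0,1)$ without assuming \eqref{osl}.
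\end{remark}

\subsection{A potential with valleys and ridges}

It suffices to construct the examples in the plane. For $d>2$ we add $\kappa(x_3^2+\dots+x_d^2)/2$ to the planar potential and use test functions of $(x_1,x_2)$ only. The first two coordinates of \eqref{sde} and \eqref{em} then follow the planar dynamics, with a noise of exponent $c_*|\xi|^\alpha$. The corresponding marginals of $\mu$ and $\mu_\eta$ are invariant for these dynamics.

In the rest of this section we write $z=(x,y)\in\mR^2$. Fix $0<\eps<\min\{1,\kappa,\lambda\}/4$ and put
$$
K:=\frac{4\kappa}\eps,\qquad\theta':=\frac{\lambda-2\eps}{\kappa+\lambda},\qquad\psi(x):=x^{1-\eps},\qquad u(z):=y-\psi(x).
$$
Choose an integer $N\geq3$ with $\theta'(1+\eps)^{N-2}>1$. For a small $\delta>0$, define
$$
R_0:=\delta^{-2/\eps},\qquad R_{n+1}:=R_n^{1+\eps},\qquad\Sigma:=\{x\geq R_0,\ |y|\leq x/N\}.
$$

\begin{proposition}\label{constr}
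For sufficiently small $\delta$ there is a potential $U$ on $\mR^2$, satisfying \eqref{pot} and $|\nabla^jU(z)|\lesssim\<z\>^{2-j}$ for all $j$, with the following property. For every large $n$, after a rotation of the coordinates, $b=-\nabla U$ satisfies
$$
b\cdot\nabla u=a\,u,\qquad b_1=-\nu\,x\qquad\text{on }\Sigma,
$$
where $a,\nu$ are smooth, $|\nabla^ja|+|\nabla^j\nu|\lesssim x^{-j}$ for $j\geq0$, and on $\Sigma$:
\begin{enumerate}[(i)]
\item $\kappa\leq\nu\leq\kappa+2\eps$, and $b(z)=-(\kappa+\eps)z$ if $|y|\geq x/(2N)$;
\item (ridge) $a\geq\lambda-2\eps$ if $R_n^{\theta'}\leq x\leq R_n$ and $|u|\leq\delta x$;
\item (valley) $a\leq-K$ if $2R_n\leq x\leq R_{n+2}$ and $|u|\leq\delta x$.
\end{enumerate}
Moreover, $|y|\leq x/(4N)$ whenever $x\geq R_0$ and $|u|\leq\delta x$.
\end{proposition}

\begin{proof}
Fix, once and for all, a smooth nondecreasing function $\chi$ with $\chi=0$ on $(-\infty,\frac12]$ and $\chi=1$ on $[1,\infty)$. Let
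$$
V(t):=\tfrac12t^2\chi(1-\iota\log|t|),\qquad V(0):=0.
$$
Then $V\in C_c^\infty(\mR)$, $V(t)=t^2/2$ on $[-1,1]$, and $V''(t)=\chi(1-\iota\log|t|)+O(\iota)$. We fix $\iota>0$ so small that
\begin{align}\label{V}
AV''\geq-(\kappa+\lambda)-\eps/2,\quad\forall A\in[-(\kappa+\lambda),K].
\end{align}
For $i=0,\dots,N-1$, let
$$
A_i(x):=-(\kappa+\lambda)+(\kappa+\lambda+K)\sum_{n\equiv i\ ({\rm mod}\ N)}\chi\Big(\frac x{2R_n}\Big)\Big(1-\chi\Big(\frac x{2R_{n+2}}\Big)\Big).
$$
The $n$-th summand is supported in $[R_n,2R_{n+2}]$ and equals $1$ on $[2R_n,R_{n+2}]$. For $\delta\leq\frac12$ these supports are disjoint. Thus $A_i$ takes values in $[-(\kappa+\lambda),K]$, and $|A_i^{(j)}(x)|\leq C_jx^{-j}$ uniformly in $\delta$. In the coordinates rotated by the angle $2\pi i/N$, define
$$
H_i(z):=\chi\Big(\frac x{R_0}\Big)\Big[\delta^2x^2A_i(x)V\Big(\frac u{\delta x}\Big)+\delta x\,\phi(x)V'\Big(\frac u{\delta x}\Big)\Big],\quad
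\phi:=(\kappa+\eps)\frac{x\psi'-\psi}{1+\psi'^2},
$$
with $H_i=0$ for $x\leq R_0/2$. Finally, set
$$
U(z):=\tfrac12(\kappa+\eps)|z|^2+\sum_{i=0}^{N-1}H_i(z).
$$

Until $\delta$ is fixed, all constants are independent of $\delta$. On the support of $H_i$ we have $x^{-\eps}\leq2\delta^2$, and $t:=u/(\delta x)$ is bounded. Hence $|y|\leq C\delta x$ there, and
$$
\p_yt=\frac1{\delta x},\qquad|\p_x^jt|\leq Cx^{-j},\qquad\Big|\p_x^j\frac{\phi}{\delta x}\Big|\leq C\delta x^{-j},\qquad j=0,1,2.
$$
By the chain rule,
$$
|\nabla H_i|\leq C\delta x,\qquad\big\|\nabla^2H_i-\chi(x/R_0)A_i(x)V''(t)\,e_2\otimes e_2\big\|\leq C\delta.
$$
If $x\geq R_0$ and $|u|\leq\delta x$, then $H_i=A_iu^2/2+\phi u$. In this region the field $b=-(\kappa+\eps)z-\nabla H_i$ satisfies
\begin{align*}
b\cdot\nabla u={}&(\kappa+\eps)(x\psi'-\psi)-(1+\psi'^2)\phi\\
&+u\Big[-(\kappa+\eps)-(1+\psi'^2)A_i+\psi'\big(\tfrac12A_i'u+\phi'\big)\Big].
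\end{align*}
The first line vanishes by the choice of $\phi$. The bracket defines $a$, and $|a+\kappa+\eps+A_i|\leq C\delta$.

Now fix $\delta$ with $C\delta\leq\min\{\eps/2,1/(4N)\}$. The $N$ rotated sectors $\{x>0,|y|\leq x/N\}$ are disjoint, and each contains the support of one $H_i$. The estimates above and \eqref{V} give $z\cdot\nabla U\geq\kappa|z|^2$, $\nabla^2U\geq-\lambda\mI$ and (i). Further differentiation gives $|\nabla^jU|\lesssim\<z\>^{2-j}$. The derivative bounds for $a$ follow from its formula where $|u|\leq\delta x$, and from $a=(b\cdot\nabla u)/u$ elsewhere on $\Sigma$.

Given $n$, use the coordinates with $i\equiv n$ modulo $N$. Then $A_i=K$ on $[2R_n,R_{n+2}]$, which gives (iii). Also $A_i=-(\kappa+\lambda)$ on $[2R_{n+2-N},R_n]$. By the choice of $N$, this interval contains $[R_n^{\theta'},R_n]$ for large $n$, which gives (ii).
\end{proof}

\subsection{Explicit solutions with large gradients}

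We keep this potential and take $\sigma=\mI$. Let $\sA$ and $\Lambda$ be the operators with symbol $-c_*|\xi|^\alpha$ on $\mR^2$ and $\mR$, so that $\sL=b\cdot\nabla+\sA$. For large $n$ we use the coordinates of Proposition \ref{constr} and write
$$
R:=R_n,\qquad R':=R^{1+\eps},\qquad\ell:=R^{\theta'}.
$$

Let $\Phi$ be the odd primitive of the probability density on $\mR$ with Fourier transform $\e^{-|\xi|^\alpha}$, and put $\Phi_1(t):=t\Phi'(t)$. By \eqref{dens},
\begin{align}\label{Phi}
\Phi'(t)\asymp\<t\>^{-1-\alpha},\qquad|\Phi^{(j)}(t)|\lesssim\<t\>^{-j-\alpha},\quad j\geq1.
\end{align}
Stability gives $\e^{s\Lambda}\Phi(t)=\Phi((1+c_*s)^{-1/\alpha}t)$. Differentiating at $s=0$, we find
\begin{align}\label{LPhi}
\Lambda\Phi=-(c_*/\alpha)\Phi_1.
\end{align}

Let $a_0(x)$ and $\nu_0(x)$ be the values of $a$ and $\nu$ at $(x,\psi(x))$, and let $\varsigma:=c_*(1+\psi'^2)^{\alpha/2}$. For $w_0\in\{1,\ell\}$, define the width $w>0$ on $[\ell,\infty)$ by the linear equation
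\begin{align}\label{ode}
\nu_0\,x\,(w^\alpha)'=-\alpha a_0w^\alpha+\varsigma,\qquad w(\ell)=w_0.
\end{align}

\begin{lemma}\label{width}
We have $w\gtrsim1$ and $|(\log w)^{(j)}(x)|\lesssim x^{-j}$ for $j\geq1$. Moreover, $w\asymp1$ on $[R/2,6R]$ and $w\gtrsim R^2$ on $[R',2R']$. If $w_0=1$, then $w\asymp1$ on $[\ell,R]$.
\end{lemma}

\begin{proof}
Since $a_0$ is bounded and $\varsigma\asymp\nu_0\asymp1$, the function $w$ increases whenever it is small. Hence $w\gtrsim1$. The derivative bounds follow by induction from
\begin{align}\label{logw}
\nu_0\,x\,w'/w=-a_0+\varsigma/(\alpha w^\alpha).
\end{align}
On $[\ell,R]$ we have $a_0/\nu_0\geq(\lambda-2\eps)/(\kappa+2\eps)=\theta'/(1-\theta')$. Thus \eqref{ode} yields
$$
w(x)\lesssim1+w_0(\ell/x)^{\theta'/(1-\theta')},\quad x\in[\ell,R].
$$
The right side is bounded if $w_0=1$ or $x=R$. With the bound on $(\log w)'$, this gives both claims $w\asymp1$. On $[2R,2R']$ we have $xw'/w\geq K/(2\kappa)=2/\eps$. So $w(x)\gtrsim(x/R)^{2/\eps}\geq R^2$ for $x\in[R',2R']$.
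\end{proof}

Let $\zeta_1:\mR\to[0,1]$ be smooth, with support in $[\ell,2R']$ and $|\zeta_1^{(j)}(x)|\lesssim x^{-j}$. Define
\begin{align}\label{F}
\zeta(z):=\zeta_1(x)\chi\Big(\frac32-\frac{N|y|}x\Big),\quad G(z,v):=\zeta(z)\Phi\Big(\frac v{w(x)}\Big),\quad F(z):=G(z,u(z)).
\end{align}
Then $F\in C_c^\infty(\mR^2)$ is supported in $\Sigma$. By \eqref{Phi} and Lemma \ref{width},
\begin{align}\label{symb}
|\nabla_z^i\p_v^jG(z,v)|\lesssim|z|^{-i}\<v\>^{-j}\,\one_{{\rm supp}\,\zeta}(z),\quad i,j\geq0.
\end{align}
Replacing $\psi(x)$ by $\chi(x/\ell)\psi(x)$ does not change $F$, and makes Lemma \ref{freeze} applicable. That lemma and \eqref{LPhi} give
\begin{align}\label{AF}
\sA F=F_1+E,\qquad F_1:=-\frac{\zeta\varsigma}{\alpha w^\alpha}\Phi_1\Big(\frac uw\Big),\qquad\|E\|_\infty+\|\nabla E\|_\infty\lesssim\ell^{-p}.
\end{align}

\begin{proposition}\label{test}
Let $F$ be given by \eqref{F}.
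\begin{enumerate}[(i)]
\item Let $w_0=1$ and $\zeta_1(x)=\chi_1(\log x/\log R)$, where $\chi_1\in C_c^\infty((\theta',1))$ is fixed and $0\leq\chi_1\leq1$. Then
$$
\|\sL F\|_\infty+\|\nabla\sL F\|_\infty\lesssim1/\log R.
$$
\item Let $w_0=\ell$ and $\zeta_1(x)=\chi(\frac x{2\ell})\big(1-\chi(\frac x{2R'})\big)$. Then
$$
|\sL F(z)-\sL F(z')|\lesssim\ell^{-p}|z-z'|^p,\quad z,z'\in\mR^2.
$$
\end{enumerate}
\end{proposition}

\begin{proof}
On $\Sigma\cap\{x\geq\ell\}$ we have $b\cdot\nabla(u/w)=(a+\nu xw'/w)\,u/w$. By \eqref{AF} and \eqref{logw},
\begin{align}\label{LF}
\sL F=(b\cdot\nabla\zeta)\Phi(u/w)+\zeta\,\Upsilon\,\Phi_1(u/w)+E,
\end{align}
where
$$
\Upsilon:=a-a_0+(\nu-\nu_0)xw'/w.
$$
This function vanishes on the curve $u=0$, and $|\nabla\Upsilon|\lesssim1/x$. Therefore $|\Upsilon|\lesssim|u|/x\lesssim1$. Moreover,
\begin{align}\label{gPhi}
|\nabla[\Phi(u/w)]|+|\nabla[\Phi_1(u/w)]|\lesssim(w+|u|)^{-1}+x^{-1}.
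\end{align}
Hence the second term in \eqref{LF} is $O(1)$, and its gradient is $O(1/\ell)$.

(i) Here $w\asymp1$ on the support of $\zeta$. So the second term in \eqref{LF} is bounded by $C\<u\>^{-\alpha}|u|/x\lesssim\ell^{-(\alpha\wedge1)}$. The field $b$ is radial wherever the angular factor of $\zeta$ varies. Thus
$$
b\cdot\nabla\zeta=b_1\zeta_1'(x)\chi\big(\tfrac32-N|y|/x\big).
$$
This function and its gradient are $O(1/\log R)$. The claim follows from \eqref{AF}--\eqref{gPhi}.

(ii) At a point of the support of $\nabla\zeta$, either $x\in[\ell,2\ell]$, or $x\in[R',2R']$, or $|u|\geq x/(4N)$. In each case $w+|u|\gtrsim\ell$, by Lemma \ref{width}. Since $b\cdot\nabla\zeta$ is $O(1)$ with gradient $O(1/\ell)$, the same is true of the first term in \eqref{LF}. Consequently,
$$
|\sL F(z)-\sL F(z')|\lesssim1\wedge\frac{|z-z'|}\ell+\ell^{-p}\big(1\wedge|z-z'|\big)\lesssim\ell^{-p}|z-z'|^p.\qedhere
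$$
\end{proof}

\section{Proof of main results}\label{sec3}

\subsection{Lower bounds}

We continue to work in the plane with the potential of Proposition \ref{constr}. For $F$ as in \eqref{F} and $g=-\sL F$, Dynkin's formula reads $P_tF-F=-\int_0^tP_sg\,\dif s$. Integrating against $\mu$, and then letting $t\to\infty$ in the same formula, we get
\begin{align}\label{dynkin}
\mu(\sL F)=0,\qquad f_g=F-\mu(F).
\end{align}

\begin{proof}[Proof of Theorem \ref{stein}]
Choose $\eps$ so that $p\theta'>r$. Note that
$$
\p_yF(x,\psi(x))=\zeta_1(x)\Phi'(0)/w(x).
$$
For (i), use Proposition \ref{test}(i) with $\chi_1(s_0)=1$ for some $s_0\in(\theta',1)$. Take $g_n=-c(\log R)\sL F$ with $c$ small, and $x=R^{s_0}$. For (ii), use Proposition \ref{test}(ii), and take $g_n=-c\,\ell^p\sL F$ and $x=R$. In both cases $\zeta_1(x)=1$ and $w(x)\asymp1$, so \eqref{dynkin} gives the result with $z_n=(x,\psi(x))$.
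\end{proof}

Given a small $\eta$, we now choose $n$ by $R_{n+1}\leq1/\eta<R_{n+2}$. Then
\begin{align}\label{scale}
\eta R'\leq1,\qquad R\geq\eta^{-(1+\eps)^{-2}}\geq\eta^{-(1-2\eps)}.
\end{align}
The next lemma says that the valley collects mass near the curve.

\begin{lemma}\label{mass}
There is $C_2>0$ such that $\mu_\eta(\Gamma)\gtrsim(R')^{-\alpha}$, where
$$
\Gamma:=\big\{R\leq x\leq5R,\ |u|\leq C_2(\log R)^{1/\alpha}\big\}.
$$
\end{lemma}

\begin{proof}
By Lemma \ref{tail}(ii), there is a fixed ball $B$ with $\mu_\eta(B)\geq\frac12$. The set
$$
D:=\{R'\leq x\leq2R',\ |u|\leq\delta x/2\}
$$
has area of order $(R')^2$. By \eqref{dens}, the chain moves from any point of $B$ to $D$ in one step with probability at least $c\eta(R')^{-\alpha}$.

Now let $Y_0\in D$. Put $T_1:=2\kappa^{-1}\log R$ and $H:=C(\log R)^{1/\alpha}$. By scaling, $C$ can be chosen so that the event $\{\sup_{t\leq T_1}|L_t|\leq H\}$ has probability at least $\frac12$. We work on this event. Let
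$$
z_j=(x_j,y_j):=Y_j-L_{j\eta},\qquad u_j:=u(z_j).
$$
For $j\eta\leq T_1$ we have $z_{j+1}=z_j+\eta b(z_j)+O(\eta H)$. Suppose that $2R\leq x_j\leq2R'$ and $|u_j|\leq\delta x_j$. Since $H=o(R)$, Proposition \ref{constr}(i) gives
\begin{align}\label{xj}
(1-2\kappa\eta)x_j\leq x_{j+1}\leq(1-\kappa\eta/2)x_j.
\end{align}
In Taylor's formula for $u$, the second order term is $O(\eta^2x_j)=O(\eta)$ by \eqref{scale}. So Proposition \ref{constr}(iii) gives
$$
|u_{j+1}|\leq(1+\eta a(z_j))|u_j|+C\eta H\leq(1-K\eta)|u_j|+C\eta H.
$$
Bernoulli's inequality yields $1-K\eta\leq(1-2\kappa\eta)^{2/\eps}$. Hence, as long as these recursions apply,
\begin{align}\label{uj}
|u_j|\leq(x_j/x_0)^{2/\eps}\,\delta x_0/2+CH.
\end{align}
The right side is at most $\delta x_j$ when $R\leq x_j\leq x_0$. By induction, \eqref{xj} and \eqref{uj} hold until $x_j$ falls below $2R$. By \eqref{xj}, this happens before time $T_1$, and there are at least $c/\eta$ earlier indices with $x_j\in[2R,4R]$. For these indices \eqref{uj} gives $|u_j|\lesssim R^{\eps-1}+H$. Thus $Y_j\in\Gamma$ for a suitable $C_2$, and $Y_0,\dots,Y_j\notin B$. We have shown that
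$$
\inf_{z\in D}\sum_{j\geq0}\mP_z(Y_0,\dots,Y_j\notin B,\ Y_j\in\Gamma)\gtrsim1/\eta.
$$

Finally, let $(Y_j)_{j\in\mathbb Z}$ be the stationary chain. Decomposing according to the last visit to $B$ before time $0$, we get
\begin{align*}
\mu_\eta(\Gamma)&\geq\sum_{j\geq0}\mP\big(Y_{-j-1}\in B,\ Y_{-j}\in D,\ Y_{-j},\dots,Y_0\notin B,\ Y_0\in\Gamma\big)\\
&\gtrsim\eta(R')^{-\alpha}\cdot\eta^{-1}.\qedhere
\end{align*}
\end{proof}

\begin{proof}[Proof of Theorem \ref{lower}]
Since $\alpha-p\theta<\alpha\wedge1$, we may decrease $r$ and assume $r<\alpha\wedge1$. Fix $m\in(r,\alpha\wedge1)$, and choose $\eps$ so small that $\alpha-p\theta'+6\eps<r$. Let $F$ be as in Proposition \ref{test}(ii). That proposition and \eqref{dynkin} give
\begin{align}\label{dual}
\cW_{\bf d}(\mu,\mu_\eta)\gtrsim\ell^p|\mu_\eta(\sL F)|.
\end{align}
Let $\xi\sim\mu_\eta$ be independent of $L$, and put $\xi_\tau:=\xi+\tau\eta b(\xi)$ for $\tau\in[0,1]$. By stationarity, $\mE F(\xi_1+L_\eta)=\mE F(\xi)$. Applying Dynkin's formula for $L$ twice, we obtain $-\mu_\eta(\sL F)=I_1+I_2+I_3$, where
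\begin{align*}
I_1&:=\eta\int_0^1(1-\tau)\,\mE\,\nabla^2F(\xi_\tau)[b(\xi),b(\xi)]\,\dif\tau,\\
I_2&:=\mE\big[\sA F(\xi_1)-\sA F(\xi)\big],\\
I_3&:=\frac1\eta\int_0^\eta(\eta-s)\,\mE\,\sA^2F(\xi_1+L_s)\,\dif s.
\end{align*}

For $I_3$, note that the derivatives of $F$ are bounded uniformly in $n$, and $F=0$ on $\{|z|<\ell\}$. Hence the derivatives of $\sA F$ are uniformly bounded, and they are $O(\ell^{-\alpha})$ on $\{|z|\leq\ell/2\}$. It follows that $|\sA^2F(z)|\lesssim\ell^{-\alpha}+\one_{|z|\geq\ell/4}$. By Lemma \ref{tail}(ii) and \eqref{dens},
$$
|I_3|\lesssim\eta\ell^{-\alpha}.
$$

To treat $I_1$ and $I_2$, we use that $b$ is tangent to the curve. Suppose that $\xi_\tau=(x_\tau,y_\tau)$ lies in the support of $\zeta$. Then $|\xi|\asymp x_\tau\in[\ell,2/\eta]$, so $|b(\xi)-b(\xi_\tau)|\lesssim1$. By Proposition \ref{constr},
\begin{align}\label{tang}
|b(\xi)|\asymp|b_1(\xi)|\asymp x_\tau,\qquad|b(\xi)\cdot\nabla u(\xi_\tau)|\lesssim\<u(\xi_\tau)\>.
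\end{align}
Also, $\mP(\xi_\tau\in{\rm supp}\,\zeta)\lesssim\ell^{-\alpha}$ by Lemma \ref{tail}(ii).

For $I_2$ we use \eqref{AF}. We can write $F_1(z)=\widetilde G(z,u(z))$, where $\widetilde G$ also satisfies \eqref{symb}. So \eqref{tang} gives $|b(\xi)\cdot\nabla F_1(\xi_\tau)|\lesssim\one_{{\rm supp}\,\zeta}(\xi_\tau)$. Therefore
$$
|I_2|\lesssim\eta\ell^{-\alpha}+\ell^{-p}\,\mE\big[1\wedge\eta\<\xi\>\big]\lesssim\ell^{-p}\eta^m.
$$

For $I_1$, the chain rule gives, for any vector $e$,
$$
\nabla^2F[e,e]=\nabla_z^2G[e,e]+2(e\cdot\nabla_z\p_vG)(e\cdot\nabla u)+\p_v^2G\,(e\cdot\nabla u)^2-\psi''e_1^2\,\p_vG.
$$
Evaluate this at $\xi_\tau$ with $e=b(\xi)$. By \eqref{symb} and \eqref{tang}, the first three terms are bounded by $C\one_{{\rm supp}\,\zeta}(\xi_\tau)$. The last term is \emph{nonnegative everywhere}, because $\psi$ is concave and $\p_vG=\zeta\Phi'(v/w)/w\geq0$.

If $\xi\in\Gamma$, then $|\xi_\tau-\xi|\lesssim1$, so $\zeta(\xi_\tau)=1$, $w(x_\tau)\asymp1$ and $|u(\xi_\tau)|\lesssim(\log R)^{1/\alpha}$. By \eqref{Phi} and \eqref{tang}, the last term is then at least $cR^{1-\eps}(\log R)^{-1-1/\alpha}$. Lemma \ref{mass} and \eqref{scale} give $\mu_\eta(\Gamma)\gtrsim\eta^\alpha$. Hence
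$$
I_1\geq c\,\eta^{1+\alpha}R^{1-\eps}(\log R)^{-1-1/\alpha}-C\eta\ell^{-\alpha}.
$$

We combine the three estimates, recalling that $\ell^p=R^{p\theta'}$. Since $(1-2\eps)(1-\eps+p\theta')\geq1+p\theta'-5\eps$, it follows from \eqref{scale} that
\begin{align*}
-\ell^p\mu_\eta(\sL F)&\geq c\,\eta^{1+\alpha}R^{1-\eps+p\theta'}(\log R)^{-1-1/\alpha}-C\eta^m\\
&\geq c\,\eta^{\alpha-p\theta'+6\eps}-C\eta^m\geq\eta^r
\end{align*}
for all small $\eta$. Together with \eqref{dual}, this proves the theorem.
\end{proof}

\subsection{Upper bounds}

We return to $\mR^d$ and to general coefficients. Let $T:=\eta\lceil T_0/\eta\rceil$. For $g\in{\rm Lip}({\bf d})$ and $f$ as in Theorem \ref{osc},
\begin{align}\label{start}
\mu_\eta(g)-\mu(g)=\mu_\eta(f-P_Tf).
\end{align}
As before, $\xi\sim\mu_\eta$ is independent of $L$.

\begin{proof}[Proof of Theorem \ref{upper} for $\alpha\in(1,2)$]
\emph{(Truncation of the weight)} Let
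$$
h(x):=\inf_y\big\{f(y)+2C_1\eta^{-\beta}|x-y|^p\big\},\qquad\omega(x):=\big(\<x\>\wedge\eta^{-1}\big)^\beta.
$$
By \eqref{fosc},
$$
0\leq f(x)-h(x)\leq C_1\sup_{\rho\geq0}\big[\<x\>^\beta(\rho^p\wedge\rho^{p-\beta})-\eta^{-\beta}\rho^p\big].
$$
The bracket can be positive only if $\eta\<x\>>1$ and $\rho<\eta\<x\>$. Therefore
\begin{align}\label{fh}
0\leq f(x)-h(x)\leq C_1\eta^{p-\beta}\<x\>^p\,\one_{\eta\<x\>>1}.
\end{align}
By Lemma \ref{tail}(ii), replacing $f$ with $h$ in \eqref{start} causes an error $O(\eta^{\alpha-\beta})=O(\cE(\eta))$.

We claim that $|h(x)-h(y)|\lesssim\omega(x)|x-y|^p$. If $\eta\<x\>\geq\frac12$, this follows from the definition of $h$. Otherwise $h(x)=f(x)$, and either $h(y)=f(y)$ or $\<y\>\leq2|x-y|$. The claim then follows from \eqref{fosc} and \eqref{fh}. Put $h_t:=P_th$. Since $\omega(\vartheta_t(x))\lesssim\omega(x)$ and $\alpha>1$, \eqref{heat} and Lemma \ref{tail}(i) give
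\begin{align}\label{ht}
|\nabla h_t(x)|+\sD h_t(x)\lesssim t^{p/\alpha-1}\omega(x),\quad t\in(0,T].
\end{align}

\emph{(Telescoping)} Let $Z_s^x:=x+sb(x)+\sigma(x)L_s$, and let $\sL_x$ be the generator of this L\'evy process. By stationarity,
\begin{align}
\mu_\eta(h-P_Th)&=\sum_{0\leq k<T/\eta}\mE\big[h_{k\eta}(Z^\xi_\eta)-h_{(k+1)\eta}(\xi)\big]\notag\\
&=\sum_{0\leq k<T/\eta}\int_0^\eta\mE\big[(\sL_\xi-\sL)h_{(k+1)\eta-s}(Z_s^\xi)\big]\dif s.\label{tele}
\end{align}
For the second equality, fix $\xi=x$ and differentiate $s\mapsto\mE h_{(k+1)\eta-s}(Z_s^x)$. Use $\p_th_t=\sL h_t$ and the forward equation for the smooth density of $Z^x_s$. The operator $\sL_x$ may be moved onto $h_t$ by \eqref{dens} and \eqref{ht}.

We shall use $\omega(Z_s^x)\lesssim\omega(x)+\omega(L_s)$ and the following bounds for $s\leq\eta$:
\begin{align}\label{mom}
\eta\,\mE[\<\xi\>\omega(\xi)]+\mE\big[(|L_s|^2\wedge|L_s|)\,\omega(L_s)\big]\lesssim\cE(\eta),\qquad\mE\omega(\xi)+\mE\omega(L_s)\lesssim1.
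\end{align}
They follow from Lemma \ref{tail}(ii), \eqref{dens} and $\eta\int_1^\infty\rho^{-\alpha}(\rho\wedge\eta^{-1})^\beta\dif\rho\lesssim\cE(\eta)$.

\emph{(Part (i))} The nonlocal part of $\sL_x\varphi$ is $\frac12\int\delta_z^{(2)}\varphi\;\jmath(x,z)|z|^{-d-\alpha}\dif z$, where
$$
\jmath(x,z)=\big(|z|/|\sigma(x)^{-1}z|\big)^{d+\alpha}/|\det\sigma(x)|.
$$
By $(\mathbf H)$, $\jmath$ is Lipschitz in $x$ uniformly in $z$. Hence \eqref{ht} gives
$$
|(\sL_\xi-\sL)h_t(Z_s^\xi)|\lesssim t^{p/\alpha-1}\big(\eta\<\xi\>+|L_s|\big)\big(\omega(\xi)+\omega(L_s)\big).
$$
By \eqref{mom} and $\mE|L_s|\lesssim\eta^{1/\alpha}$, the expectation is at most $Ct^{p/\alpha-1}(\eta^{1/\alpha}+\cE(\eta))$. Since $t^{p/\alpha-1}$ is integrable on $(0,T)$, part (i) follows from \eqref{tele}.

\emph{(Part (ii))} Now $(\sL_x-\sL)h_t(Z_s^x)=(b(x)-b(Z_s^x))\cdot\nabla h_t(Z_s^x)$. Put $y:=x+sb(x)$, and let $\chi_0\in C_c^\infty(\mR^d)$ be even and equal to $1$ near $0$. Taylor's formula gives
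$$
b(Z_s^x)-b(x)=\chi_0(\sigma L_s)\nabla b(y)\sigma L_s+O\big(\eta\<x\>+|L_s|^2\wedge|L_s|\big).
$$
By \eqref{ht} and \eqref{mom}, the remainder contributes $O(\cE(\eta))$ to \eqref{tele}. Let $\tilde q_s$ be the density of $\sigma L_s$, and set
$$
k_s(z):={\rm div}_z\big(\chi_0(z)\tilde q_s(z)\nabla b(y)z\big).
$$
This kernel is even and has integral zero, and $|k_s(z)|\lesssim s|z|^{-d-\alpha}$ by \eqref{dens}. Integrating by parts, we get
$$
\big|\mE\big[\chi_0(\sigma L_s)\nabla b(y)\sigma L_s\cdot\nabla h_t(y+\sigma L_s)\big]\big|
=\frac12\Big|\int k_s(z)\delta_z^{(2)}h_t(y)\dif z\Big|\lesssim\eta\,t^{p/\alpha-1}\omega(x).
$$
This term contributes $O(\eta)$ to \eqref{tele}, which proves (ii) for $\alpha>1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{upper}(ii) for $\alpha\leq1$]
Here $\cE(\eta)=\eta^{\alpha-\beta}$. Represent $L$ as a Brownian motion run by an $\frac\alpha2$-stable subordinator, and split the jumps of the subordinator at size $1$. This gives $L=L'+L''$ with independent summands. Here $L'_t=W_{S_t}$, where $W$ is a Brownian motion and $S$ is an independent driftless subordinator with L\'evy measure $c\rho^{-1-\alpha/2}\one_{\rho\leq1}\dif\rho$. The process $L''$ is compound Poisson, and its L\'evy measure is dominated by that of $L$. With $s_\eta:=\eta\lfloor s/\eta\rfloor$, set
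$$
M:=\<\xi\>+\sum_{t\leq T}|L''_t-L''_{t-}|,\qquad L^*:=1+\sup_{t\leq T}|L'_t|,\qquad J:=\int_0^T|L'_s-L'_{s_\eta}|\dif s.
$$
Then $M$ is independent of $(S,W)$, and $\mP(M>\rho)\lesssim\rho^{-\alpha}$ by Lemma \ref{tail}(ii). The variables $L^*$ and $1/S_T$ have moments of all orders, uniformly in $T\in[T_0,2T_0]$. Indeed, $S$ has bounded jumps, and its Laplace exponent grows like a power. For $q\in(1,2]$, subadditivity of $\rho\mapsto\rho^{q/2}$ gives $\mE|L'_s|^q\lesssim\mE S_s^{q/2}\lesssim s$. Choosing $q$ with $1/q\geq\alpha-\beta$, we obtain
\begin{align}\label{J}
(\mE J^q)^{1/q}\lesssim\eta^{\alpha-\beta}.
\end{align}

Consider
$$
X_t=\xi+\int_0^tb(X_s)\dif s+\sigma L_t,\qquad\widehat X_t=\xi+\int_0^tb(\widehat X_{s_\eta})\dif s+\sigma L_t.
$$
Since $\widehat X_T\sim\mu_\eta$, the right side of \eqref{start} equals $\mE[f(\widehat X_T)-f(X_T)]$.

Put $\Xi:=L'_T$, and let $\mathscr G$ be generated by $\xi$, $L''$, $S$ and the bridge $(L'_t-(S_t/S_T)\Xi)_{t\leq T}$. Given $\mathscr G$, the vector $\Xi$ is centered Gaussian with covariance $S_T\mI$. We regard $X$ and $\widehat X$ as functions of $\Xi$. The matrix $D_t:=(\nabla_\Xi X_t)\sigma^{-1}$ solves
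$$
D_t=\frac{S_t}{S_T}\mI+\int_0^t\nabla b(X_s)D_s\dif s,
$$
and $\widehat D_t:=(\nabla_\Xi\widehat X_t)\sigma^{-1}$ solves the same equation with integrand $\nabla b(\widehat X_{s_\eta})\widehat D_{s_\eta}$. As $\kappa_0T\leq\frac14$, both $D_T$ and $\widehat D_T$ are within $\frac12$ of $\mI$. The second derivatives of $X_T$ and $\widehat X_T$ in $\Xi$ are bounded, because $\nabla^2b$ is.

Since $S$ is increasing, $\int_0^T\|D_s-D_{s_\eta}\|\dif s\lesssim\eta$. Also $\sup_{t\leq T}\<X_t\>\lesssim ML^*$. So Gronwall's inequality gives, for $\Delta:=\widehat X_T-X_T$,
\begin{align}\label{Delta}
|\Delta|+\|\nabla_\Xi\Delta\|\lesssim\eta+\int_0^T|X_s-X_{s_\eta}|\dif s\lesssim\eta ML^*+J.
\end{align}

On $\{\eta M>1\}$ we have $|\Delta|\lesssim\eta ML^*$, as $J\lesssim L^*$. By \eqref{fosc},
$$
\mE\big[|f(\widehat X_T)-f(X_T)|\one_{\eta M>1}\big]\lesssim\eta^{p-\beta}\,\mE\big[M^p\one_{\eta M>1}\big]\lesssim\eta^{\alpha-\beta}.
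$$

It remains to consider the $\mathscr G$-measurable event $\{\eta M\leq1\}$. Mollification preserves \eqref{fosc} up to a constant, so we may assume that $f$ is smooth. Let $X^\circ$ be the value of $X_T$ when $L$ is replaced by $L''$. It is $\mathscr G$-measurable, and $\<X^\circ\>\lesssim M$. For $v\in[0,1]$, put
$$
\Psi_v:=X_T+v\Delta,\qquad H_v:=(\nabla_\Xi\Psi_v)^{-1}\Delta.
$$
On our event $|\Psi_v-X^\circ|\lesssim L^*$, and so $|f(\Psi_v)-f(X^\circ)|\lesssim M^\beta(L^*)^p$. By \eqref{Delta}, $|H_v|+|{\rm div}_\Xi H_v|\lesssim\eta ML^*+J$. Since $\p_vf(\Psi_v)=H_v\cdot\nabla_\Xi[f(\Psi_v)-f(X^\circ)]$, Gaussian integration by parts yields
$$
\mE\big[f(\widehat X_T)-f(X_T)\,\big|\,\mathscr G\big]
=\int_0^1\mE\Big[\big(f(\Psi_v)-f(X^\circ)\big)\Big(\frac{\Xi\cdot H_v}{S_T}-{\rm div}_\Xi H_v\Big)\Big|\,\mathscr G\Big]\dif v.
$$
Using $|\Xi|\leq L^*$, independence, H\"older's inequality and \eqref{J}, we conclude that
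$$
\big|\mE\big[(f(\widehat X_T)-f(X_T))\one_{\eta M\leq1}\big]\big|\lesssim\eta\,\mE\big[M^{1+\beta}\one_{\eta M\leq1}\big]+\eta^{\alpha-\beta}\,\mE M^\beta\lesssim\eta^{\alpha-\beta}.\qedhere
$$
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
(i) If $\alpha-p\theta<1$, combine Theorems \ref{lower} and \ref{upper}(ii). Otherwise $\alpha>1$, and we only have to exclude orders above one. As in \cite[Appendix B]{CXZZ}, take $b(x)=-\kappa x$ and $\sigma=\mI$. Then
$$
\mu(\cos x_1)=\exp\Big(-\frac{c_*}{\alpha\kappa}\Big),\qquad\mu_\eta(\cos x_1)=\exp\Big(-\frac{c_*\eta}{1-(1-\kappa\eta)^\alpha}\Big).
$$
The difference is of exact order $\eta$, and $\frac12\cos x_1\in{\rm Lip}({\bf d})$.

(ii) The condition $\alpha\geq(1+\sqrt5)/2$ is equivalent to $\alpha-1\geq1/\alpha$. If it holds, then $\alpha-\theta>1/\alpha$ for every $\theta<1$, and Theorem \ref{upper}(i) applies with $p=1$ and $\lambda=\kappa_0$. If it fails, take $\lambda$ so large that $\alpha-\theta<1/\alpha$, and apply Theorem \ref{lower} with $p=1$ and $r\in(\alpha-\theta,1/\alpha)$.
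\end{proof}

\appendix

\section{Tails of the SDE and of the EM scheme}\label{appA}

\begin{lemma}\label{tail}
Under $(\mathbf H)$ and \eqref{dis}, the following hold uniformly in $x\in\mR^d$, $t\in[0,1]$, $\rho>0$ and small $\eta$.
\begin{enumerate}[(i)]
\item $\mP(|X^x_t-\vartheta_t(x)|>\rho)\lesssim t\rho^{-\alpha}$, and hence $\mE|X_t^x-\vartheta_t(x)|^p\lesssim t^{p/\alpha}$.
\item $(\mu_\eta P_t)(|\cdot|>\rho)\lesssim\rho^{-\alpha}$. In particular, $\mu_\eta(|\cdot|>\rho)\lesssim\rho^{-\alpha}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) By Gronwall's inequality,
$$
|X_t^x-\vartheta_t(x)|\lesssim\sup_{s\leq t}\Big|\int_0^s\sigma(X^x_{v-})\dif L_v\Big|.
$$
The probability that $L$ has a jump larger than $\rho$ before time $t$ is $O(t\rho^{-\alpha})$. By symmetry, the remaining jumps contribute a martingale, whose second moment is $O(t\rho^{2-\alpha})$. Doob's inequality gives the claim.

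(ii) By (i) and $|\vartheta_t(x)|\leq|x|+C$, it suffices to consider $t=0$ and large $\rho$. Fix $m\in(0,\alpha\wedge1)$, and let
$$
V_\rho(x):=\chi(|x|/\rho)(|x|/\rho)^m,
$$
with $\chi$ as in the proof of Proposition \ref{constr}. Since $|\delta_z^{(2)}V_\rho|\lesssim|z/\rho|^2\wedge|z/\rho|^m$, we have $\|\sD V_\rho\|_\infty\lesssim\rho^{-\alpha}$. By \eqref{dis}, there is $r_0$ such that $|x+\eta b(x)|\leq(1-\kappa\eta/2)|x|$ for $|x|\geq r_0$, while $|x+\eta b(x)|\leq r_0+1$ for $|x|\leq r_0$. So for $\rho\geq2r_0+2$, Dynkin's formula gives
$$
\mE V_\rho\big(x+\eta b(x)+\sigma(x)L_\eta\big)-V_\rho(x)\leq-c\eta\one_{|x|\geq\rho}+C\eta\rho^{-\alpha}.
$$
The left side has $\mu_\eta$-integral zero, because $\mu_\eta(V_\rho)<\infty$. This proves (ii).
\end{proof}

\section{A freezing estimate for the fractional Laplacian}\label{appB}

Recall that $\sA$ and $\Lambda$ have symbol $-c_*|\xi|^\alpha$ on $\mR^2$ and $\mR$. Below, $\Lambda$ acts on the variable $v$.

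\begin{lemma}\label{freeze}
Let $\ell\geq2$. Suppose that $u\in C^\infty(\mR^2)$ and $G\in C^\infty(\mR^2\times\mR)$ satisfy, with constants independent of $\ell$,
$$
1\leq|\nabla u|\lesssim1,\qquad|\nabla^ju|\lesssim\ell^{-1}\ \ (j\geq2),\qquad|\nabla_z^i\p_v^jG|\lesssim\ell^{-(i\wedge1)}\<v\>^{-j}\ \ (i,j\geq0).
$$
Let $F(z):=G(z,u(z))$ and $E(z):=\sA F(z)-|\nabla u(z)|^\alpha(\Lambda G)(z,u(z))$. Then
$$
\|E\|_\infty+\|\nabla E\|_\infty\lesssim\ell^{-p}.
$$
\end{lemma}

\begin{proof}
Fix $z$, and put $v:=u(z)$ and $e:=\nabla u(z)$. The process $e\cdot L$ has generator $|e|^\alpha\Lambda$. Hence $E(z)=\sA D(0)$, where
$$
D(h):=G(z+h,u(z+h))-G(z,v+e\cdot h).
$$
We have $D(0)=0$ and $|D|\lesssim1$, and the chain rule gives $|\nabla^2D(h)|\lesssim1/\ell$ for $|h|\leq1$. Next,
$$
|G(z,v'+s)-G(z,v')|\lesssim|s|/\<v'\>,\quad v',s\in\mR.
$$
This follows from the mean value theorem if $|s|\leq\<v'\>/2$, and from the boundedness of $G$ otherwise. Since $|u(z+h)-v-e\cdot h|\lesssim|h|^2/\ell$, we get
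$$
|D(h)|\lesssim\frac{|h|}\ell+\frac{|h|^2}{\ell\,\<v+e\cdot h\>}.
$$
As $|e|\geq1$, we have $\int_{|h|\leq2\rho}\<v+e\cdot h\>^{-1}\dif h\lesssim\rho\log(2+\rho)$ for $\rho\geq1$, uniformly in $v$. We split the integral defining $\sA D(0)$ into $\{|h|\leq1\}$, dyadic annuli and $\{|h|>\ell\}$. This gives
$$
|E(z)|\lesssim\ell^{-1}+\ell^{-1}\sum_{1\leq2^k\leq\ell}(k+1)2^{k(1-\alpha)}+\ell^{-\alpha}.
$$
The right side is $O(\ell^{-1})$ if $\alpha>1$, and $O(\ell^{-\alpha}\log^2\ell)$ if $\alpha\leq1$. In both cases it is $O(\ell^{-p})$.

For the gradient, note that $\p_iF(z)=G_i(z,u(z))$, where $G_i:=\p_{z_i}G+\p_iu\,\p_vG$ satisfies the same hypotheses as $G$. Since $\Lambda G$ is bounded,
$$
\p_i\big[|\nabla u|^\alpha(\Lambda G)(z,u(z))\big]=|\nabla u|^\alpha(\Lambda G_i)(z,u(z))+O(1/\ell).
$$
As $\p_i$ commutes with $\sA$, the first part of the proof applied to $G_i$ gives $|\p_iE|\lesssim\ell^{-p}$.
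\end{proof}

\end{document}
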